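# STOCHASTIC APPROXIMATION WITH MIN-MAX STEP SIZES UNDER DEPENDENT NOISE: A SHARP MEMORY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-max stochastic approximation algorithm selects its step size by comparing the current noisy function value with the smallest and the largest of the previous $m\ge2$ values. Its convergence was established for independent noise. We determine how much serial dependence it tolerates. The noise in a function value may depend continuously on the current point and arbitrarily on the last $r$ terms of an i.i.d. sequence, provided that its distribution at each point is continuous. The search directions satisfy standard drift and second moment conditions, given the observed function values. We prove that the algorithm converges almost surely to the solution for all such noises and directions if and only if $r\le 2m-1$. In this range the harmonic-type steps have a lower frequency of at least a positive constant depending only on $m$. For $r=2m$, a noise that is standard normal at every point makes the algorithm stall, with probability arbitrarily close to one, on a one-dimensional quadratic with exact gradients.

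*Mathematics subject classification:* 90C15, 62L20, 60G10, 05D10.

*Key words:* Stochastic approximation, Adaptive step size, Dependent noise, Block factor, Ramsey theorem.

## 1. Introduction

The aim of this paper is to find out how much serial dependence in noisy function values the min-max step size rule can withstand. We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and is observed with errors. At the iterate $x_k$ we are given a value

$$F_k=f(x_k)+\xi_k \tag{1.2}$$

and a random direction $d_k$, for example the negative of a noisy gradient. Stochastic approximation (SA), which goes back to Robbins and Monro, [13], sets

$$x_{k+1}=x_k+a_kd_k. \tag{1.3}$$

Kesten, [9], and Delyon and Juditsky, [3], adapt the step sizes $a_k$ to changes of direction. Kresoja et al., [10], adapt them to the values $F_k$. The min-max rule of Lužanin, Stojkovska and Kresoja, [12], uses only the order of these values, so it needs no estimate of the noise level. If $F_k$ is below the previous $m$ values, the step is taken from a geometric sequence. If it is above them, the step is zero. Otherwise a backup step of harmonic type is taken. Only the backup steps can make $\sum a_k$ infinite. Their recurrence is derived in [12] from the exchangeability of i.i.d. noise.

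Independence is lost when function values are estimated from a rolling sample, or when the errors pass through a moving average, a running median or a similar filter. The classical theory of SA with correlated noise, [11], averages errors in the directions and assumes $\sum a_k=\infty$. Here that assumption is the point at issue. The line search analyses of Berahas et al., [2], and Jin et al., [8], admit dependent errors in function values when these are bounded. Those methods use a bound on the errors and reach a neighbourhood of the solution.

We study noise of *memory* $r$. It is a function of the current point and of the last $r$ terms of an i.i.d. sequence, it is continuous in the point, and it has a continuous distribution at each point. For $m\ge2$, under the assumptions A1–A2 below on the directions, we prove the following.

- If $r\le2m-1$, the algorithm converges almost surely (a.s.), and the lower frequency of backup steps is at least a constant $c_m>0$ (Theorem 3.2).
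- If $r=2m$, there is a noise for which the algorithm stalls with probability as close to one as desired. With $r=2m+1$, the cap on consecutive zero steps used in the experiments of [12] does not prevent this. With $r=3m$, the noise need not depend on the point (Theorem 4.1).
- For noise that does not depend on the point, the uniform frequency bound already fails at $r=2m$ (Proposition 4.1).

The threshold is twice what one might expect. Once $r>m$, all the values compared by the rule share an input, and no two of them need be independent.

A function of $r$ consecutive terms of an i.i.d. sequence is called an *$r$-block factor*. The closest probabilistic result that we know is due to Alon and Feldheim, [1]. They show by Ramsey theory that monotone or constant runs cannot be avoided by a block factor, for any $r$; see also Trotter and Winkler, [16]. Strictly monotone runs produce no backup steps. The event that we need turns out to be unavoidable exactly up to $r=2m-1$. Godrèche and Luck, [6], study records of moving averages over the whole past. Holroyd and Liggett, [7], show that general finitely dependent sequences can obey local constraints that block factors cannot. For such sequences we prove convergence up to range $2m-3$, provided that they are stationary and two consecutive terms have a joint density (Proposition 3.1).

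Section 2 recalls the algorithm and defines the noise model. Convergence is proved in Section 3 and sharpness in Section 4. Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Stochastic Approximation with Min-Max Step Sizes

Fix $x_0\in\mathbb R^n$, $m\ge2$, $\theta\in(0,1)$, $a>0$, $A\ge0$ and $0.5<\alpha\le1$. Let $F_k^{min}$ and $F_k^{max}$ be the minimum and the maximum of $F_j$ over $\max\{0,k-m\}\le j<k$. The algorithm of [12] is (1.3) with

$$a_k=\begin{cases} a\theta^{s_k}, & F_k<F_k^{min}\quad\text{(long step)},\\ 0, & F_k>F_k^{max}\quad\text{(zero step)},\\ a/(t_k+1+A)^\alpha, & \text{otherwise}\quad\text{(backup step)}.\end{cases} \tag{2.1}$$

Here $s_k$ and $t_k$ are the numbers of long and backup steps before iteration $k$, and step $0$ is long. Including iteration $k$ in the counts would change only constants below. We exclude $m=1$ because a backup step then requires $F_k=F_{k-1}$, which has probability zero for independent continuous noise. The results of [12] need this restriction too.

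Let $\{\mathcal F_k\}$ be a filtration such that $x_k,F_0,\dots,F_k$ are $\mathcal F_k$-measurable and $d_k$ is $\mathcal F_{k+1}$-measurable. Thus $a_k$ is $\mathcal F_k$-measurable, as required in [12]. Let $x^*$ be the solution sought. We make two assumptions.

**A1** There is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that
$$(x_k-x^*)^TE(d_k|\mathcal F_k)\le-\psi(\|x_k-x^*\|)\quad\text{a.s. for all }k.$$

**A2** There is $c>0$ such that
$$E(\|d_k\|^2|\mathcal F_k)\le c(1+\|x_k-x^*\|^2)\quad\text{a.s. for all }k.$$

Read with this filtration, the assumptions of [12] imply A1–A2, both for the gradient direction and for a general descent direction. We will use the theorem of Robbins and Siegmund.

**Theorem 2.1.** ([14]) *Let $X_k,\beta_k,\beta'_k,\zeta_k$ be nonnegative and $\mathcal F_k$-measurable, and let*
$$E(X_{k+1}|\mathcal F_k)\le(1+\beta_k)X_k+\beta_k'-\zeta_k.$$
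*Then, a.s. on the event $\{\sum(\beta_k+\beta_k')<\infty\}$, the sequence $X_k$ has a finite limit and $\sum\zeta_k<\infty$.*

### 2.2. Noise with Finite Memory

Let $U_k$, $k\in\mathbb Z$, be i.i.d. elements of a measurable space, and put $W_k=(U_{k-r+1},\dots,U_k)$. We say that the noise has *memory $r$* if

$$\xi_k=\phi(x_k,W_k), \tag{2.2}$$

where $\phi(x,w)$ is continuous in $x$ and measurable in $w$, and $\phi(x,W_0)$ has a continuous distribution function for each fixed $x$. No moments are required. A noise of memory $r$ also has memory $r+1$. The i.i.d. noise of [12] has memory $1$.

For a fixed point $x$, define

$$\pi^-(x)=P\Big(\min_{1\le j\le m}\phi(x,W_{-j})<\phi(x,W_0)<\max_{1\le j\le m}\phi(x,W_{-j})\Big), \tag{2.3}$$

and define $\pi^+(x)$ in the same way with weak inequalities. For $r=1$ both equal $(m-1)/(m+1)$, by Lemma 3.1 of [12].

## 3. The Algorithm under Dependent Noise

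### 3.1. The Probability of a Backup Step

Throughout this subsection $r=2m-1$. We will bound $\pi^-(x)$ from below by a combinatorial argument.

A *word* over $S\subseteq\mathbb R$ is a finite sequence of distinct elements of $S$, called letters. A *block* is a word of length $r$. A *ranking* on $S$ is a total preorder $\preceq$ on the blocks in which two blocks with no common letter are never tied. We write $\prec$ for its strict part.

A word of length $r+m$ contains $m+1$ consecutive blocks $B_0,\dots,B_m$. It is a *middle word* if $B_i\prec B_m\prec B_j$ for some $i,j<m$. A ranking is *invariant* if the comparison of two blocks depends only on the relative order of their $2r$ letters, equalities included.

Fix an invariant ranking on $\mathbb R$. For a block $w$ over $\mathbb Z$ and $p\in(-\frac12,\frac12)^{\mathbb Z}$, let $w[p]$ be obtained by replacing each letter $i$ by $i+p_i$. By invariance,

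$$\text{the comparison of }v[p]\text{ with }w[q]\text{ depends only on }v,\ w\text{ and the signs of }q_i-p_i. \tag{3.1}$$

Write $v\ll w$ if $v[p]\prec w[q]$ for all $p,q$. Write $v\approx w$ if neither $v\ll w$ nor $w\ll v$.

The first lemma is a version of the known fact that invariant orders on products are lexicographic, see Fishburn and Graham, [4]. We prove the form that we need by the pivotal voter argument for Arrow's theorem, [5].

**Lemma 3.1.** *For blocks over $\mathbb Z$ the following hold.*

*(i) Each $w$ has a unique letter $\lambda=\lambda(w)$ and sign $e=e(w)$ such that $e(q_\lambda-p_\lambda)>0$ implies $w[p]\prec w[q]$. The position of this leading letter depends only on the relative order of the letters of $w$.*

*(ii) If $v\approx w$, then $v$ and $w$ have the same pair $(\lambda,e)$, and $e(q_\lambda-p_\lambda)>0$ implies $v[p]\prec w[q]$.*

*(iii) The relation $\approx$ is an equivalence, and $\ll$ orders its classes linearly.*

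*Proof.* (i) Let $\sigma$ be a vector of signs $\pm1$ indexed by the letters of $w$. Call it rising if $w[p]\prec w[q]$ when $q-p$ has these signs. Such blocks have no common letter, so exactly one of $\sigma$ and $-\sigma$ is rising.

Pass from a rising vector to its negative, changing one sign at a time. This gives a rising $\sigma$ and a non-rising $\sigma'$ that differ at a single letter $\lambda$. Put $e=\sigma_\lambda$ and suppose $e(q_\lambda-p_\lambda)>0$. Choose $z_\lambda$ strictly between $p_\lambda$ and $q_\lambda$. For the other letters, choose $z_i$ above both $p_i$ and $q_i$ if $\sigma_i=1$, and below both otherwise. Then $z-p$ has signs $\sigma$ and $q-z$ has signs $-\sigma'$. Hence $w[p]\prec w[z]\prec w[q]$.

Two different pairs $(\lambda,e)$ would give $p,q$ with both $w[p]\prec w[q]$ and $w[q]\prec w[p]$. So the pair is unique, and the claim about its position follows from invariance.

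(ii) Let $(\lambda,e)$ be the pair of $v$, and let $e(q_\lambda-p_\lambda)>0$. Since $w\ll v$ fails, $v[p^0]\preceq w[q^0]$ for some $p^0,q^0$. Choose $z$ such that $q-z$ has the signs of $q^0-p^0$, and so close to $q$ that $e(z_\lambda-p_\lambda)>0$. By (i) and (3.1),
$$v[p]\prec v[z]\preceq w[q].$$
Since $v\ll w$ fails too, the same argument with $z$ close to $p$ gives $w[p]\prec v[q]$.

Apply these two conclusions with an intermediate point $z$. We get $w[p]\prec v[z]\prec w[q]$ whenever $e(q_\lambda-p_\lambda)>0$. Therefore $\lambda$ is a letter of $w$, and $(\lambda,e)$ is the pair of $w$.

(iii) Let $u\approx v\approx w$, with common pair $(\lambda,e)$. If $ep_\lambda<ez_\lambda<eq_\lambda$, then (ii) gives $u[p]\prec v[z]\prec w[q]$ and $w[p]\prec v[z]\prec u[q]$. Thus $u\approx w$. So $\ll$ is a strict partial order whose incomparability relation is transitive, which proves (iii). □

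The next lemma rests on the fact that a cycle of length $2m-1$ has no room for two disjoint arcs of length $m$.

**Lemma 3.2.** *If the invariant ranking has no middle word, then all cyclic rotations of a block over $\mathbb Z$ are equivalent. In particular, they have the same leading letter.*

*Proof.* Extend the block to an $r$-periodic sequence $(w_k)_{k\in\mathbb Z}$. Let $C_k$ be the class of $(w_{k-r+1},\dots,w_k)$, so that $C_{k+r}=C_k$. Suppose that at least two classes occur. Fix one of them, $C$, and shift the indices so that its leading letter is $w_0$.

Choose distinct numbers $\delta_k\in(-\frac12,\frac12)$. Let $B_k$ be the block ending at time $k$ in the sequence $(w_k+\delta_k)$. It contains the letter $w_0+\delta_0$ if $0\le k<r$, and the letter $w_0+\delta_{-r}$ if $-r\le k<0$. We claim that

$$k-m\le i<0\le k\ \text{ and }\ C_i=C_k=C\quad\text{imply}\quad C_{k-m}=\dots=C_k=C. \tag{3.2}$$

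Indeed, suppose $C_j\ne C$ for some $j\in[k-m,k-1]$. Then $B_j$ lies strictly on one side of $B_k$, the same side for every choice of the $\delta$'s. By Lemma 3.1(ii), a suitable sign of $\delta_0-\delta_{-r}$ puts $B_i$ strictly on the other side. This gives a middle word, so (3.2) holds.

Let $k\ge0$ be the first nonnegative time with $C_k=C$. Suppose that $C$ occurs among $C_{k-m},\dots,C_{k-1}$. It must occur at a negative time, so (3.2) gives $C_{k-1}=C$. Hence $k=0$ and $C_{-m}=\dots=C_0=C$. Since $r=2m-1$, we have $C_{m-1}=C_{-m}=C$. Now (3.2), applied to the times $-1$ and $m-1$, gives $C_0=\dots=C_{m-1}=C$. Then $C$ is the only class, a contradiction.

So $C_{k-m},\dots,C_{k-1}$ all differ from $C$. As there is no middle word, they are all above $C$ or all below $C$.

We have shown that for every occurring class there are $m$ consecutive times with classes above it, or $m$ consecutive times with classes below it. The lowest class has the first property and the highest has the second. Hence there are classes $C\ll C'$, adjacent among those that occur, such that $C$ has the first property and $C'$ the second. The two corresponding sets of times are disjoint modulo $r$. This gives $2m\le r$, a contradiction. □

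**Lemma 3.3.** *Every invariant ranking on $\mathbb R$ has a middle word.*

*Proof.* Suppose not. By Lemma 3.2, there is a block $w=(w_1,\dots,w_r)$ over $\mathbb Z$ with $\lambda(w)=w_1$. We may take its letters to be multiples of $m$.

Let $v$ be a word of $m-1$ integers that do not occur in $w$. For $0<|\delta|<\frac12$, consider the word
$$(v,w_1,\dots,w_r,w_1+\delta)$$
of length $r+m$. Its first block is $w'=(v,w_1,\dots,w_m)$ and its last but one is $w$. Its last block $B$ is a perturbation of the rotation $\hat w=(w_2,\dots,w_r,w_1)$.

We have $\hat w\approx w$. By Lemma 3.1(ii), the sign of $\delta$ decides on which side of $B$ the block $w$ lies. If $w'\not\approx\hat w$, then $w'$ lies on the same side of $B$ for both signs, and one of the signs gives a middle word. Therefore $w'\approx\hat w$ and $\lambda(w')=w_1$. By Lemma 3.2,

$$\lambda(w_1,\dots,w_m,v)=w_1. \tag{3.3}$$

The argument can be repeated starting from the block in (3.3). Passing through a tail of unused letters, we obtain (3.3) for every word $v$ of $m-1$ integers different from $w_1,\dots,w_m$. These tails realize all relative orders, since $w_1,\dots,w_m$ are multiples of $m$. By Lemma 3.1(i), *every block whose first $m$ letters are ordered like $w_1,\dots,w_m$ has its first letter as leading letter.*

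Now choose a block $u=(u_1,\dots,u_{2m-1})$ in which both $(u_1,\dots,u_m)$ and $(u_m,\dots,u_{2m-1})$ are ordered like $(w_1,\dots,w_m)$. This is possible because the two halves share only one letter. Then $\lambda(u)=u_1$, while the rotation of $u$ that starts at $u_m$ has leading letter $u_m$. Since $m\ge2$, this contradicts Lemma 3.2. □

We return to probabilities by the averaging argument used in [1].

**Theorem 3.1.** *For every $m\ge2$ there is $c_m>0$ such that $\pi^-(x)\ge c_m$ for every noise of memory at most $2m-1$ and every $x$.*

*Proof.* We may take $r=2m-1$. Consider any ranking on $\{1,\dots,N\}$. Colour each subset $T$ of size at most $2r$ by the ranking that it induces on $\{1,\dots,|T|\}$ through the increasing bijection. The number of colours depends only on $m$. By Ramsey's theorem, for a suitable $N=N(m)$ there is a set $S$ of size $3r$ in which such subsets of equal size have equal colours. The ranking on $S$ is then invariant.

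Compare two real blocks as blocks over $S$ with the same relative order are compared. Three blocks contain at most $3r$ letters, so this defines an invariant ranking on $\mathbb R$. It has a middle word by Lemma 3.3. Since $r+m\le3r$, there is also a middle word over $S$. Thus every ranking on $\{1,\dots,N\}$ has a middle word.

Order the blocks $(i_1,\dots,i_r)$ over $\{1,\dots,N\}$ by the values $\phi(x,U_{i_1},\dots,U_{i_r})$. Blocks with no common letter have independent values with a continuous distribution, so this is a.s. a ranking. There are at most $N^{3m-1}$ words of length $r+m$. Each is a middle word with probability $\pi^-(x)$, and a.s. at least one of them is. We can take $c_m=N^{-(3m-1)}$. □

### 3.2. Convergence Analysis

Theorem 3.1 concerns a fixed point, whereas the iterates move and depend on the noise. We first show that they always have a limit.

**Lemma 3.4.** *Assume A1–A2. For any noise $\{\xi_k\}$, the sequence $\{x_k\}$ converges a.s. to a finite limit $x_\infty$. Moreover, $x_\infty=x^*$ a.s. on $\{t_k\to\infty\}$.*

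*Proof.* Each term of the two sequences in (2.1) is used at most once, so $\sum a_k^2<\infty$. For $X_k=\|x_k-x^*\|^2$, A1–A2 give
$$E(X_{k+1}|\mathcal F_k)\le(1+ca_k^2)X_k+ca_k^2-2a_k\psi(\|x_k-x^*\|).$$
By Theorem 2.1, $X_k$ converges and $\sum a_k\psi(\|x_k-x^*\|)<\infty$ a.s. So $X_k\to0$ a.s. on $\{\sum a_k=\infty\}$, which is the event $\{t_k\to\infty\}$.

On $\{\sum a_k<\infty\}$, A2 and the boundedness of $X_k$ give $\sum a_kE(\|d_k\|\,|\mathcal F_k)<\infty$. Theorem 2.1, applied to $\sum_{j<k}a_j\|d_j\|$, shows that $\sum\|x_{k+1}-x_k\|<\infty$ a.s. on this event. □

**Lemma 3.5.** *Assume A1–A2, and let the noise have any finite memory $r$. Then a.s.*
$$\pi^-(x_\infty)\le\liminf_{k\to\infty}\frac{t_k}{k}\le\limsup_{k\to\infty}\frac{t_k}{k}\le\pi^+(x_\infty).$$

*Proof.* For a closed ball $D$ with rational centre and radius, let
$$I_k(D)=\{f(x)+\phi(x,W_k):x\in D\}.$$
This is a compact interval with measurable endpoints. Let $E_k(D)$ be the event that $I_k(D)$ lies strictly above one of $I_{k-m}(D),\dots,I_{k-1}(D)$ and strictly below another. Let $E'_k(D)$ be the event that it lies strictly above all of them or strictly below all of them.

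Each of these two sequences of events is i.i.d. along residue classes modulo $r+m$. Hence, a.s. and simultaneously for all $D$, their frequencies are $P(E_0(D))$ and $P(E_0'(D))$.

Fix an outcome for which this holds and $x_k$ converges, say to $y$. Take rational balls $D_i$ that contain $y$ in their interiors and have radii tending to zero. For fixed $i$ and all large $k$ we have $F_k\in I_k(D_i)$. So eventually $E_k(D_i)$ forces a backup step and $E_k'(D_i)$ excludes one. Therefore
$$P(E_0(D_i))\le\liminf_k t_k/k\le\limsup_k t_k/k\le1-P(E_0'(D_i)).$$
In these probabilities $y$ and $D_i$ are held fixed. By continuity, $I_j(D_i)$ shrinks to the point $f(y)+\phi(y,W_j)$. Fatou's lemma gives
$$\liminf_iP(E_0(D_i))\ge\pi^-(y),\qquad\liminf_iP(E_0'(D_i))\ge1-\pi^+(y),$$
and the claim follows. □

**Theorem 3.2.** *Assume A1–A2. Let $m\ge2$ and let the noise have memory $r\le2m-1$. Then, for every $x_0$, the algorithm (1.3), (2.1) satisfies*
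$$\liminf_{k\to\infty}t_k/k\ge c_m\quad\text{and}\quad x_k\to x^*\quad\text{a.s.}$$

*Proof.* The first claim follows from Theorem 3.1 and Lemma 3.5. It gives $t_k\to\infty$, so Lemma 3.4 gives the second. □

For finitely dependent noise that need not have the form (2.2), a direct argument gives almost the same range under a density assumption.

**Proposition 3.1.** *Assume A1–A2 and $m\ge2$. Let $\{\xi_k\}_{k\in\mathbb Z}$ be stationary, let $(\xi_k)_{k\le0}$ be independent of $(\xi_k)_{k\ge2m-3}$, and let $(\xi_0,\xi_1)$ have a joint density. Then $x_k\to x^*$ a.s.*

*Proof.* The proof of Lemma 3.5 uses only stationarity and finite dependence, so it applies with $\xi_k$ in place of $\phi(x,W_k)$. It suffices to show that $\pi^->0$.

Suppose $\pi^-=0$. Call $k$ an ascent if $\xi_k>\xi_{k-1}$ and a descent if $\xi_k<\xi_{k-1}$. A.s. every time is one of the two. At an ascent $\xi_k$ is at least as large as all its $m$ predecessors, and at a descent it is at most as large.

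The peak event $\{\xi_{-1}<\xi_0>\xi_1\}$ has positive probability. Otherwise the sequence would be eventually monotone, although it has an i.i.d. subsequence with a continuous distribution. The law of $(\xi_0,\xi_1)$ on the peak event has a density. Take a Lebesgue density point of the set where this density is positive. Each of the four quadrants at this point has positive mass.

Put $h=2m-1$. The triples centred at $0$ and at $h$ are independent and identically distributed. So, with positive probability, both are peaks and
$$\xi_h<\xi_0,\qquad\xi_{h+1}>\xi_1.$$
If successive ascents in $[0,h]$ were always at most $m$ apart, we would have $\xi_h\ge\xi_0$. Hence $[1,h-1]$ contains $m$ descents. In the same way, $[2,h]$ contains $m$ ascents. This gives $2m\le h$, a contradiction. □

## 4. Sharpness of the Memory Bound

### 4.1. Construction of the Noise

The construction tracks the position of the largest input in a sliding block, a device familiar from document fingerprinting, [15].

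Let $b\in\{0,1,m\}$ and $r=2m+b$. Let $U_k=(U_k',U_k'')$ be uniform on $(0,1)^2$. Denote by $P_k$ the index of the largest of $U'_{k-r+1},\dots,U'_k$, and put
$$M_k=(U'_{P_k})^r,\qquad J_k=k-P_k.$$
For each $k$, the variables $M_k$, $J_k$ and $U_k''$ are independent. Moreover, $M_k$ is uniform on $(0,1)$ and $J_k$ is uniform on $\{0,\dots,r-1\}$.

Call the time $k$ *early* if $J_k<b$, *high* if $b\le J_k<b+m$, and *late* if $J_k\ge b+m$. Define

$$V_k=\begin{cases} b(1-M_k), & k\text{ early},\\ b+mM_k, & k\text{ late},\\ b+m+mM_k, & k\text{ high},\ b<m,\\ m+J_k+U_k'', & k\text{ high},\ b=m.\end{cases} \tag{4.1}$$

Then $V_k$ is uniform on $(0,r)$. Early values lie below late values, and late values lie below high values. With $\Phi$ the standard normal distribution function, set

$$Z_k=\Phi^{-1}(V_k/r),\qquad Y_k=\begin{cases}\Phi^{-1}(U_k''), & k\text{ early},\\ \Phi^{-1}\big((J_k-b+U_k'')/m\big), & k\text{ high},\\ -\Phi^{-1}\big((J_k-b-m+U_k'')/m\big), & k\text{ late}.\end{cases} \tag{4.2}$$

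Both are standard normal functions of $W_k$. The variable $Y_k$ is standard normal also conditionally on $M_k$ and on the kind of the time $k$. So $Y_k$ and $Z_k$ are independent when $b<m$.

**Lemma 4.1.** *Let $k-m\le j<k$. Statements (i)–(iii) hold a.s.*

*(i) If $k$ is high, then $Z_j\le Z_k$. Otherwise $Z_j\ge Z_k$.*

*(ii) If $Z_j=Z_k$, then the times $j,\dots,k$ are of one kind and $Z_j=\dots=Z_k$. If they are high, then $b<m$ and $Y_j<Y_k$. If they are late, then $Y_j>Y_k$.*

*(iii) If $b\ge1$, at most $m$ consecutive times are high.*

*(iv) There is $K=K(m)$ such that $P(0<|Z_k-Z_j|\le t)\le Kt^{1/r}$ for $0<t\le1$.*

*Proof.* We may assume that the $U'_i$ are distinct. We use two observations.

- If $j$ is not late, then $P_j\ge j-b-m+1\ge k-r+1$. So $M_j\le M_k$.
- If $J_k\ge k-j$, then $j-r<P_k\le j$. So $M_j\ge M_k$.

When both apply, $P_j=P_k$ and $J_k=J_j+k-j$.

(i) If $k$ is early, only an early $j$ needs checking, and the first observation gives $V_j\ge V_k$.

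If $k$ is high, only a high $j$ needs checking. For $b<m$, the first observation gives $V_j\le V_k$. For $b=m$, both observations apply, so $J_j<J_k$ and $V_j<V_k$.

If $k$ is late, the second observation applies. Then $j$ is not early, since that would give $J_k\le J_j+m<b+m$. For a late or high $j$ we have $V_j\ge V_k$.

(ii) If $Z_j=Z_k$, then $j$ and $k$ are of one kind. By the proof of (i), they are not high with $b=m$. Hence $M_j=M_k$ and $P_j=P_k$. Each intermediate block contains this index and is covered by the blocks at $j$ and $k$. So $P_i$ is constant on $[j,k]$, and $J_i$ increases by one at each step. The claims follow from (4.1) and (4.2).

(iii) If $k-1$ and $k$ are high and $b\ge1$, both observations apply to $j=k-1$. So $J_k=J_{k-1}+1$.

(iv) Suppose $0<|Z_k-Z_j|\le t$. Then $0<|V_k-V_j|\le rt$. The probability that $V_k$ is within $rt$ of an integer is at most $2rt$. Otherwise $V_j$ and $V_k$ have the same integer part. Then both are given by the same one of the first three lines of (4.1), so $0<|M_k-M_j|\le rt$. In that case two of the $r+m$ variables $U'_i$ involved differ by at most $(rt)^{1/r}$. A union bound finishes the proof. □

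Lemma 4.1(i) with $b=0$, together with Theorem 3.1, gives a statement that does not involve the algorithm.

**Corollary 4.1.** *Let $m\ge2$. There is an $r$-block factor with a continuous marginal distribution, in which a.s. no term lies strictly between the minimum and the maximum of its $m$ predecessors, if and only if $r\ge2m$.*

### 4.2. Behaviour of the Algorithm

The sequence $\{Z_k\}$ has ties, and (2.1) treats a tie as a backup step. We break the ties by mixing in a small multiple of $Y_k$.

**Proposition 4.1.** *Let $m\ge2$ and $\epsilon>0$. There is a standard normal noise of memory $2m$, not depending on $x$, such that $\limsup t_k/k\le\epsilon$ a.s. whenever A1–A2 hold.*

*Proof.* Take $b=0$ and $\xi_k=Z_k\cos\eta+Y_k\sin\eta$, with a constant $\eta>0$. There are no early times. By Lemma 4.1(i)–(ii), a.s. $\xi_0$ lies strictly outside the range of its $m$ predecessors for all sufficiently small $\eta$. Hence $\pi^+\to0$ as $\eta\to0$, and Lemma 3.5 applies. □

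If the angle $\eta$ depends on the point, the backup steps can be removed altogether.

**Theorem 4.1.** *Let $m\ge2$, $\epsilon>0$ and $r\in\{2m,2m+1,3m\}$, and fix the parameters of (2.1). There are $\mu>0$ and a noise of memory $r$, with $\phi(x,W_0)\sim\mathcal N(0,1)$ for every $x$, such that the following holds for*
$$f(x)=\mu x^2/2,\qquad x_0=1,\qquad d_k=-f'(x_k).$$
*With probability at least $1-\epsilon$, no backup step is ever taken and $x_k\ge1/2$ for all $k$. For $r=2m+1$ and $r=3m$, at most $m$ zero steps occur in a row on this event. For $r=3m$, the noise does not depend on $x$.*

These directions satisfy A1–A2 with $x^*=0$.

*Proof.* Let $0<\mu\le\min\{1,(1-\theta)/(2a)\}$. Long steps alone visit the points
$$y_0=1,\qquad y_{s+1}=(1-a\mu\theta^s)y_s.$$
They decrease to a limit $\bar y$, and $y_s-\bar y\le a\mu\theta^s/(1-\theta)\le\theta^s/2$. Hence $\bar y\ge1/2$, and

$$f(y_s)-f(\bar y)\le\mu\theta^s,\qquad f(y_s)-f(y_{s+1})\ge a\mu^2\theta^s/4. \tag{4.3}$$

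Take $b=r-2m$. Put $\eta(x)=\mu^3(x-\bar y)^2$ if $b<m$, and $\eta\equiv0$ if $b=m$. Define
$$\phi(x,W_k)=Z_k\cos\eta(x)+Y_k\sin\eta(x).$$
This is standard normal for each $x$, and $|\phi(x,W_k)-Z_k|\le\eta(x)(|Z_k|+|Y_k|)$.

Let $L$ be the set of times $k\ge0$ such that $k$ is not high or $Z_0=\dots=Z_k$. Define
$$\ell_k=|L\cap[0,k)|,\qquad T_k=\max_{k-m\le j\le k}(|Z_j|+|Y_j|).$$
Let $\gamma_k$ be the minimum of $1$ and the nonzero numbers $|Z_k-Z_j|$, $k-m\le j<k$. None of these quantities depends on $\mu$.

By the strong law of large numbers, $\liminf\ell_k/k\ge1/2$ a.s. By Lemma 4.1(iv) and the Borel–Cantelli lemma, a.s. $\gamma_k\ge k^{-2r}$ and $T_k\le k$ for all large $k$. Consequently
$$\sup_k\ \theta^{\ell_k}(1+T_k)/\gamma_k<\infty\quad\text{a.s.}$$
Put $R_k=2\mu^3\theta^{2(\ell_k-m)}T_k$. It follows that the probability of the event

$$\mu\theta^{\ell_k-m}+R_k<\gamma_k\quad\text{and}\quad R_k<a\mu^2\theta^{\ell_k}/4\qquad\text{for all }k\ge1 \tag{4.4}$$

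tends to one as $\mu\to0$. Fix $\mu$ for which it is at least $1-\epsilon$.

We show by induction that, on (4.4), step $k$ is long if $k\in L$ and zero otherwise. This holds for $k=0$. Suppose that it holds before time $k$, so that $x_j=y_{\ell_j}$ for $j\le k$. For $\max\{0,k-m\}\le j<k$ we have $\ell_j\ge\ell_k-m$, and therefore

$$\big|(F_k-F_j)-(Z_k-Z_j)-(f(x_k)-f(x_j))\big|\le R_k. \tag{4.5}$$

If $Z_j=Z_k$, Lemma 4.1(ii) shows that the times $j,\dots,k$ are all in $L$ or all outside $L$. So there are three cases.

1. *$Z_j\ne Z_k$.* Then $k\in L$ exactly when $k$ is not high. By (4.3)–(4.5), $F_k-F_j$ has the sign of $Z_k-Z_j$. By Lemma 4.1(i), it is negative if $k\in L$ and positive otherwise.
2. *$Z_j=Z_k$ and $j,\dots,k\in L$.* Step $j$ was long, so $f(x_j)-f(x_k)\ge a\mu^2\theta^{\ell_k}/4>R_k$. Hence $F_k<F_j$.
3. *$Z_j=Z_k$ and $j,\dots,k\notin L$.* These times are high and $x_j=x_k$. By Lemma 4.1(ii), $b<m$ and $Y_j<Y_k$. Since $0<\eta(x_k)\le1$, we get $F_k-F_j=(Y_k-Y_j)\sin\eta(x_k)>0$.

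Thus $F_k<F_k^{min}$ if $k\in L$, and $F_k>F_k^{max}$ otherwise. This completes the induction, and $x_k=y_{\ell_k}\ge1/2$ for all $k$. Zero steps occur only at high times, so Lemma 4.1(iii) gives the bound on their runs. □

**Remark 4.1.** The implementation in [12] forces a backup step after more than $m+1$ consecutive zero steps. On the event (4.4), this safeguard is never activated for $r=2m+1$ or $r=3m$. For the window $m=10$ used there, Theorem 3.2 covers every noise of memory at most $19$. Memory $20$ can defeat the rule, and memory $21$ can defeat the rule together with its safeguard.

## 5. Conclusions

Under A1–A2, the min-max rule with window $m\ge2$ converges for every noise of memory $r$ if and only if $r\le2m-1$. So a window longer than half the memory is enough, whatever the distribution of the inputs and the form of the filter, as long as the noise satisfies the continuity conditions of Section 2.2. No shorter window has this property.

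Three questions are not settled here. The constant $c_m$ comes from Ramsey's theorem and is extremely small, and we do not know its true order. For noise that does not depend on the point, the uniform frequency bound is lost exactly at memory $2m$, but the least memory that can cause stalling is only shown to lie between $2m$ and $3m$. Finally, we do not know whether the range $2m-3$ in Proposition 3.1 can be increased.
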